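# The Price of Model Selection for the Diffusion Coefficient in the Laguerre and Hermite Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an estimator of a possibly unbounded squared diffusion coefficient can match the best stable projection estimator in a nested family. The data are $n$ increments of one stationary path, with step $n^{-3/5}\ll\Delta\ll n^{-1/2}$, and the loss is the empirical quadratic loss. The diffusion coefficient is smooth, nondegenerate and $1/2$-Hölder, and the process has an exponential moment and a spectral gap. Over this class, the smallest worst-case ratio to the oracle risk is bounded for the Hermite basis. It equals $(2+o(1))\log\log n$ for the Laguerre basis, and $(4+o(1))\log\log n$ for the worst basis, which may depend on $n$. The lower bounds hold for all estimators, even with a known linear drift. The Laguerre bound comes from an example in which adding one basis function multiplies the variance by $(\log n)^{1-o(1)}$. A data-driven rule gives the upper bounds.

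## 1. Introduction

Let $X$ be a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$

observed at times $0,\Delta,\dots,n\Delta=T$. The aim is to estimate $f=\sigma^2\mathbb 1_A$ on an interval $A$, which may be unbounded, by regressing the squared increments on nested spaces $S_1\subset S_2\subset\cdots$.

For compact $A$, adaptive estimators were obtained by Hoffmann [13] and Comte et al. [7]. Comte and Genon-Catalot treated noncompact domains for heteroscedastic regression [5] and for the drift [6]. Huang [15] carried their method over to $\sigma^2$, for general bases that include the Hermite and Laguerre functions. Ella-Mintsa studied rates on the line from repeated paths [10], and model selection from one path when the invariant density has polynomial tails [11].

There is a gap between the two main results of [15]. On a fixed space $S_m$, the variance term is proportional to

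$$\frac1n\operatorname{Tr}\big[\Psi_m^{-1/2}\Psi_{m,\sigma^4}\Psi_m^{-1/2}\big],$$

where $\Psi_m$ and $\Psi_{m,\sigma^4}$ are the Gram matrices of the basis for the invariant density $\pi$ and for $\sigma^4\pi$. For the adaptive estimator, the trace is replaced by $m\|\Psi_m^{-1}\|_{\rm op}$, which can be larger by a power of $n$. This paper determines how much of the gap can be closed. Under the assumptions of Section 2, the answer depends on the basis.

- For the Hermite basis, the oracle inequality holds with the trace itself, up to a constant.
- For the Laguerre basis, no estimator satisfies such an inequality. The smallest possible factor is $(2+o(1))\log\log n$.
- For the worst basis at sample size $n$, the smallest possible factor is $(4+o(1))\log\log n$.

It is known that adaptation costs a logarithm when the variances of the candidates grow geometrically. See Lepski [16] and Brown and Low [2] for pointwise estimation, and Tsybakov [21] for severely ill-posed problems. Our testing argument follows this principle. Our selection rule is of Lepski type, close to that of Spokoiny and Willrich [18], and its logarithmic correction is related to the risk hull of Cavalier and Golubev [3]. For heteroscedastic regression, Arlot [1] showed that penalties depending only on the dimension lose a constant factor.

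The main new point is that such a cost occurs in a classical basis, in a problem where the unknown function is also the noise level and also determines the design. We construct a coefficient that is almost exactly a combination of $m$ Laguerre functions, and whose own invariant law makes the trace jump from $m^{1+o(1)}$ to $m^{2-o(1)}$ at the next dimension. The mechanism is that of the "birth of a cut" in random matrix theory (Eynard [12]), although no result from that theory is needed.

**Organization of the paper.** Section 2 gives the assumptions and Section 3 the main results. Section 4 describes the examples behind the lower bounds. The proofs are in Section 5.

**Notations.** Put $Y_k=X_{k\Delta}$ and $U_k=(Y_{k+1}-Y_k)^2/\Delta$. A function $t$ is identified with the vector $(t(Y_k))_{0\le k<n}$, and

$$\|t\|_n^2=\frac1n\sum_{k=0}^{n-1}t(Y_k)^2,\qquad \|t\|_\pi^2=\int t^2\pi,\qquad \|t\|^2=\int t^2 .$$

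We write $\|t\|_{C^j}=\max_{i\le j}\|t^{(i)}\|_\infty$ and $\log_+x=\max(\log x,0)$. Two numbers are *within a factor* $a\ge1$ if each is at most $a$ times the other. The positive constants $c,C$ may change from line to line. They never depend on $n$, on the dimension, or on the particular model or basis.

## 2. Framework and assumptions

### 2.1. Model assumptions

Fix $D\ge D_0$, where $D_0$ is a numerical constant large enough for the examples of Section 4. Let $\Theta$ be the set of pairs $(b,\sigma)$ satisfying the next three assumptions.

**Assumption 1.** *The drift is $C^1$, with $|b(x)|\le D(1+|x|)$ and $|b'(x)|\le D(1+|x|^D)$.*

**Assumption 2.** *The function $\sigma$ is $C^2$, with $\sigma\ge1/D$, $\sigma(0)\le D$, and*

$$|\sigma(x)-\sigma(y)|\le D|x-y|^{1/2},\qquad |\sigma'(x)|+|\sigma''(x)|\le D(1+|x|^D).$$

**Assumption 3.** *The process is stationary, with density $\pi(x)\propto\sigma^{-2}(x)\exp(\int_0^x2b/\sigma^2)$. Moreover $\mathbb E e^{|X_0|/D}\le D$, and the generator has a spectral gap at least $1/D$ in $L^2(\pi)$.*

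Assumptions 1 and 2 are the regularity conditions of [15], with uniform constants. In particular, $\sigma^4(x)\le C(1+x^2)$.

Assumption 3 corresponds to the moment and mixing bounds used in [15, (2)]. Indeed, if the $\beta$-mixing coefficients are $O(e^{-\theta t})$, so are the autocovariances of every bounded function. By reversibility and the spectral theorem, the gap is then at least $\theta$. We assume these properties directly because, for unbounded $\sigma$, a sublinear restoring drift need not give an exponential moment.

### 2.2. Approximation spaces

**Assumption 4.** *The sequence $\varphi=(\varphi_j)_{j\ge0}$ is orthonormal in $L^2(A)$, vanishes outside $A$, and satisfies $\sup_x\sum_{j<m}\varphi_j(x)^2\le Dm$ for every $m$.*

We call any such sequence a basis, and put $S_m=\operatorname{span}(\varphi_0,\dots,\varphi_{m-1})$. The two main cases are the following.

**1. Laguerre basis [LB].** Here $A=\mathbb R^+$ and $S_m=\{p(x)e^{-x}\mathbb 1_{x\ge0}:\deg p<m\}$.

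**2. Hermite basis [HB].** Here $A=\mathbb R$ and $S_m=\{p(x)e^{-x^2/2}:\deg p<m\}$.

We shall use an elementary growth bound. If $\deg p\le m$, with $m\ge1$, then for $\ell>0$ and $x\in\mathbb C$,

$$|p(x)|^2\le C^m\Big(1+\frac{|x|}{\ell}\Big)^{2m}\frac1\ell\int_0^\ell p^2. \tag{2}$$

To see this, expand $p$ in the Legendre polynomials of $[0,\ell]$. Then apply the Cauchy–Schwarz inequality and the bound $|P_j(v)|\le(1+2|v|)^j$, which follows from Laplace's integral.

### 2.3. Asymptotic framework

The sampling regime is that of [15].

**Assumption 5.** *As $n\to\infty$, $n^{3/5}\Delta\to\infty$ and $n\Delta^2\to0$.*

Thus $n^{2/5}\le T\le n^{1/2}$ for large $n$. Assumptions 1–5 are in force throughout, and $n$ is always taken large enough.

## 3. Estimation of the diffusion coefficient

### 3.1. Risk on a fixed space

Let $\widehat f_m$ minimize $\|U-t\|_n^2$ over $t\in S_m$. With $\Phi_m=(\varphi_0,\dots,\varphi_{m-1})^\top$, define

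$$\Psi_m=\int\Phi_m\Phi_m^\top\pi,\qquad \Psi_{m,\sigma^4}=\int\Phi_m\Phi_m^\top\sigma^4\pi,\qquad \Gamma_m=2\Psi_m^{-1/2}\Psi_{m,\sigma^4}\Psi_m^{-1/2},$$

and

$$B_m=\inf_{t\in S_m}\|f-t\|_\pi^2,\qquad V_m=\operatorname{Tr}\Gamma_m,\qquad \lambda_m=\|\Gamma_m\|_{\rm op},\qquad R_m=B_m+\frac{V_m}n .$$

If $e_1,e_2,\dots$ is the Gram–Schmidt orthonormalization of $\varphi$ in $L^2(\pi)$, then

$$V_m=2\sum_{j\le m}\|e_j\sigma^2\|_\pi^2,\qquad \lambda_m=\sup_{t\in S_m\setminus\{0\}}\frac{2\|t\sigma^2\|_\pi^2}{\|t\|_\pi^2}. \tag{3}$$

Both sequences are nondecreasing, $V_m\ge cm$, and $V_m\ge\lambda_m\ge c$.

As in Cohen et al. [4], stability is measured by

$$K_m=\sup_{t\in S_m\setminus\{0\}}\frac{\|t\|_\infty^2}{\|t\|_\pi^2}=\sup_x\sum_{j\le m}e_j(x)^2,\qquad m\le K_m\le Dm\|\Psi_m^{-1}\|_{\rm op}.$$

With $\kappa_n=T/(\log n)^6$, put

$$\mathcal M_n=\{m\ge1:K_m\le\kappa_n\},\qquad R^*=\min_{m\in\mathcal M_n}R_m,\qquad N=\max\{m:K_m\le4\kappa_n\}.$$

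If $\mathcal M_n$ is empty, then $R^*=\infty$ and the upper bounds below are void.

**Proposition 1.** *Uniformly over $\Theta$, over bases, and over $m\in\mathcal M_n$,*

$$\mathbb E\|\widehat f_m-f\|_n^2=(1+o(1))R_m .$$

Hence $R^*$ is asymptotically the actual risk of the best stable projection estimator.

**Comparison of the collections.** Selection in [15] takes place among the $m$ with $m(\|\Psi_m^{-1}\|_{\rm op}^2\vee1)\le CT/\log^2T$. For [LB] and [HB], all these dimensions belong to $\mathcal M_n$. Indeed, the element $t$ of $S_m$ with $p(x)=x^{m-1}$ satisfies

$$\|t\|_\pi^2\le D\sup_x t(x)^2e^{-|x|/D}\le Ce^{-c\sqrt m}\|t\|_\infty^2\le Cme^{-c\sqrt m}\|t\|^2 .$$

The condition of [15] therefore forces $m\le C\log^2n$ and $K_m\le C\sqrt T$. For a general basis, our cutoff can be smaller than that of [15] by a power of $\log n$.

### 3.2. Model selection

Define $\widehat K_m$ and $\widehat\Psi_m$ like $K_m$ and $\Psi_m$, with the empirical norm in place of the $\pi$-norm. Let $\widehat{\mathcal M}_n=\{m\ge1:\widehat K_m\le2\kappa_n\}$. For $m$ in this set, let $\widehat V_m$ and $\widehat\lambda_m$ be the trace and the largest eigenvalue of

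$$\widehat\Psi_m^{-1/2}\Big(\frac2{3n}\sum_{k<n}U_k^2\,\Phi_m(Y_k)\Phi_m(Y_k)^\top\Big)\widehat\Psi_m^{-1/2}.$$

For $\alpha\in[0,1]$ and $\eta\in(0,1/2]$, set

$$q(V,\lambda)=\frac{3V}\eta+2\alpha\lambda\log_+\lambda,\qquad \widehat{\rm pen}(m)=(1+\eta)^{12}\,\frac{q(\widehat V_m,\widehat\lambda_m)}n .$$

The selected dimension is

$$\widehat m=\min\big\{m\in\widehat{\mathcal M}_n:\ \|\widehat f_j-\widehat f_m\|_n^2\le\widehat{\rm pen}(j)\ \text{ for all } j\in\widehat{\mathcal M}_n,\ j>m\big\}. \tag{4}$$

The estimator is zero if $\widehat{\mathcal M}_n$ is empty. The rule involves no unknown quantity.

**Theorem 3.1.** *There is $C=C(D,\alpha,\eta)$ such that, for large $n$, every $(b,\sigma)\in\Theta$ and every basis,*

$$\mathbb E\|\widehat f_{\widehat m}-f\|_n^2\le\min_{m\in\mathcal M_n}\Big\{CR_m+2\alpha(1+\eta)^{18}\frac{\lambda_m\log_+\lambda_m}n\Big\}+C\frac{\lambda_N^{1-\alpha}}n .$$

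By (3) and the Cauchy–Schwarz inequality, $V_m\le CK_m$ and $\lambda_m\le C\sqrt{K_m}$. The case $\alpha=1$ thus implies, on $\mathcal M_n$ and up to constants, the bound of [15, Theorem 3.1].

### 3.3. The price of model selection

The price of a basis is

$$\rho_n(\varphi)=\inf_{\widehat f}\ \sup_{(b,\sigma)\in\Theta}\frac{\mathbb E\|\widehat f-f\|_n^2}{R^*}.$$

The infimum is over all estimators based on $Y_0,\dots,Y_n$. They need not take values in the spaces $S_m$.

**Theorem 3.2.** *Under Assumptions 1–5, as $n\to\infty$:*

1. *for [HB], $\rho_n=O(1)$;*
2. *for [LB], $\rho_n=(2+o(1))\log\log n$;*
3. *$\sup_\varphi\rho_n(\varphi)=(4+o(1))\log\log n$, where the supremum over bases is taken for each $n$.*

*The upper bounds come from (4) with $\alpha=0$, $\alpha=1/2+\eta$ and $\alpha=1$ respectively, the last two with $\eta$ arbitrarily small. The lower bounds hold even if it is known that $b(x)=-x$.*

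One may instead keep the leading constant bounded and ask for the best remainder term.

**Corollary 3.3.** *For every basis, rule (4) with $\alpha=0$ has risk at most $C(R^*+(\log n)^2/n)$ on $\Theta$. For [LB] and every $\gamma<2$,*

$$\inf_{\widehat f}\sup_\Theta\frac{\mathbb E\|\widehat f-f\|_n^2}{R^*+(\log n)^\gamma/n}\longrightarrow\infty .$$

The lower bounds use only dimensions with $m+\|\Psi_m^{-1}\|_{\rm op}\le n^{o(1)}$, so they also hold for the collection of [15]. In particular, the penalty term in [15, Theorem 3.1] cannot be replaced by a multiple of the trace for [LB], whatever the estimator.

## 4. Examples

In this section $b(x)=-x$ and $\sigma^2=a$. Let $\mathcal A_n$ be the set of $C^3$ functions with

$$\tfrac12\le a\le\log n,\qquad a(0)\le3,\qquad |a'|,|a''|,|a'''|\le3 .$$

These models belong to $\Theta$. Assumptions 1 and 2 are immediate. The invariant density is

$$\pi=c_a\,a^{-1}e^{-Q},\qquad Q(x)=\int_0^x\frac{2v}{a(v)}\,dv .$$

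Since $a\le3(1+|x|)$, we have $c\le c_a\le C$ and $\pi(x)\le Ce^{-|x|/3}$, with numerical constants. Two solutions driven by the same Brownian motion stay ordered, and their mean difference decays as $e^{-t}$. The semigroup therefore contracts Lipschitz constants by $e^{-t}$. By density and the spectral theorem, the gap is at least $1$. These models also satisfy the dissipativity assumption of [15].

**Definition.** Let $\nu\in(0,2]$ and $s=s_n\to\infty$, with $s\le\frac12\log n$. A sequence of bases has a *variance jump of height $s$ and exponent $\nu$* if there are $a$, $m$ and $\psi$, depending on $n$, with the following properties.

- **(J1)** $a\in C^3$, $\frac34\le a\le s$, $a(0)=1$, and $|a'|,|a''|,|a'''|\le2$.
- **(J2)** For $\sigma^2=a$, we have $m+\|\Psi_{m+1}^{-1}\|_{\rm op}\le n^{o(1)}$ and $nR_m\le s^{2-\nu+o(1)}$.
- **(J3)** The function $\psi$ is supported in $A\cap[0,\log^2n]$, and $a/s\to1$ uniformly on its support. Moreover
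$$\|\psi\|_\pi=1,\qquad \|\psi\|_{C^3}\le n^{o(1)},\qquad \inf_{t\in S_{m+1}}\|\psi-t\|_\pi^2=o(1/\log s).$$

In words, $S_m$ already fits $a$ well, while $S_{m+1}$ contains a direction concentrated where the volatility is largest.

**Proposition 2.** *Suppose there is a variance jump of height $s$ and exponent $\nu$, and let $0\le v_n\le s^{2-\nu+o(1)}$. Then, with $b(x)=-x$,*

$$\inf_{\widehat f}\sup_{\sigma^2\in\mathcal A_n}\frac{\mathbb E\|\widehat f-f\|_n^2}{R^*+v_n/n}\ge(2\nu-o(1))\log s .$$

Both examples use a ramp from $1$ to $s$, smoothed by the operator of Szász [19]. Let $\mathcal N_x$ be a Poisson variable with mean $x$. For $z\ge4$, put

$$\phi_z(x)=\min\{1+(x-z)_+,\,s\},\qquad g_z(x)=\mathbb E\,\phi_z(\mathcal N_x)=e^{-x}\sum_{k\ge0}\phi_z(k)\frac{x^k}{k!}\quad(x\ge0),$$

and $g_z=1$ on $(-\infty,0)$. The advantage of this smoothing is that the partial sums of the series lie in the Laguerre spaces.

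**Example 1: the Laguerre basis.** Take

$$m=\Big\lfloor\frac{\log n}{(\log\log n)^2}\Big\rfloor,\qquad s=\frac m{(\log m)^3},\qquad z_-=\tfrac13\sqrt{m\log m},\qquad z_+=3\sqrt{m\log m}.$$

Let $t_z\in S_m$ be the sum of the first $m$ terms of the series. Fix a smooth $\omega:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$a_z(x)=g_z(x)-\omega(x-m/4)\big(g_z(x)-t_z(x)\big)\quad(x\ge0),\qquad a_z(x)=1\quad(x<0).$$

**Proposition 3.** *For a suitable $z\in[z_-,z_+]$, the function $a_z$ gives [LB] a variance jump of height $s$ and exponent $1$. For this function,*

$$B_m\le1/n,\qquad V_m\le Cm(\log m)^3,\qquad V_{m+1}=(2+o(1))\frac{m^2}{(\log m)^6}.$$

**Example 2: a least favourable basis.** Take $A=\mathbb R$, $s=\log n/\log\log n$ and $a=g_4$. Let $\psi_0$ be a fixed smooth function supported in $[0,1]$, with $\|\psi_0\|=1$. Obtain $\varphi_0,\varphi_1$ by orthonormalizing, in this order,

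$$a\,\mathbb 1_{[-\log^2n,\,\log^2n]}\qquad\text{and}\qquad\psi_0(\cdot-2s).$$

Let the other $\varphi_j$ be indicators of disjoint unit intervals outside $[-\log^2n,\log^2n]$.

**Proposition 4.** *These bases satisfy Assumption 4 and have a variance jump of height $s$ and exponent $2$.*

In both examples, $\log s\sim\log\log n$.

## 5. Proofs

An event is called *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$, uniformly over models and bases. By the Cauchy–Schwarz inequality, a variable with polynomially bounded second moment contributes $O(n^{-2})$ to an expectation on such a complement.

Let $\Pi_m$ be the orthogonal projection of $\mathbb R^n$ onto the vectors generated by $S_m$. Put

$$Z_k=\frac{W_{(k+1)\Delta}-W_{k\Delta}}{\sqrt\Delta},\qquad \xi_k=U_k-\mathbb E[U_k|Y_k],\qquad r_k=\mathbb E[U_k|Y_k]-\sigma^2(Y_k).$$

Since the basis vanishes outside $A$, we have $\widehat f_m=\Pi_m(f+r+\xi)$.

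### 5.1. Proof of Proposition 1

The following two lemmas are proved in Sections 5.2 and 5.3.

**Lemma 5.1.** *For the process started at $x$, and every $p\ge2$,*

$$|\mathbb E_xU_0-\sigma^2(x)|\le C\Delta(1+|x|)^C,\qquad \mathbb E_x|U_0-\sigma^2(x)Z_0^2|^p\le C_p\Delta^{p/2}(1+|x|)^{C_p}.$$

*In particular, $\mathbb E\|r\|_n^2\le C\Delta^2=o(1/n)$.*

**Lemma 5.2.** *For each $\eta\in(0,1/2]$, there is an overwhelming event $\Omega$ on which:*

1. *$\mathcal M_n\subset\widehat{\mathcal M}_n\subset\{1,\dots,N\}$;*
2. *for all $t\in S_N$, $\|t\|_n^2$ is within a factor $1+\eta$ of $\|t\|_\pi^2$;*
3. *for all $t\in S_N$, $n^{-1}\sum_kt(Y_k)^2w_k$ is within a factor $1+\eta$ of $2\|t\sigma^2\|_\pi^2$, for each of the weights $w_k=\frac23U_k^2$, $w_k=\xi_k^2$ and $w_k=\mathbb E[\xi_k^2|Y_k]$.*

Write $e=\Psi_m^{-1/2}\Phi_m$, so that $|e|^2\le K_m$. By Pythagoras' theorem,

$$\|\widehat f_m-f\|_n^2=\|f-\Pi_mf\|_n^2+\|\Pi_m(\xi+r)\|_n^2 .$$

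**Step 1. The bias.** Let $f_m$ be the projection of $f$ on $S_m$ in $L^2(\pi)$. The first term above equals $\|f-f_m\|_n^2-\|\Pi_m(f-f_m)\|_n^2$. The vector $e(f-f_m)$ is centered under $\pi$, so the spectral gap gives

$$\mathbb E\big[\|\Pi_m(f-f_m)\|_n^2\mathbb 1_\Omega\big]\le2\,\mathbb E\Big|\frac1n\sum_ke(Y_k)(f-f_m)(Y_k)\Big|^2\le\frac{CK_mB_m}T=o(B_m).$$

The first term therefore has expectation $(1+o(1))B_m+O(n^{-2})$.

**Step 2. The variance.** Put

$$M_m=n^{-1/2}\sum_ke(Y_k)\xi_k,\qquad \chi_m=n\|\Pi_m\xi\|_n^2 .$$

On $\Omega$, $\chi_m$ is within a factor $1+\eta$ of $|M_m|^2$. The $\xi_k$ are martingale differences. By Lemma 5.1, $\mathbb E[\xi_0^2|Y_0=x]=2\sigma^4(x)+o(1)$ uniformly for $|x|\le\log^2n$. Hence

$$\mathbb E|M_m|^2=V_m+o(m)=(1+o(1))V_m .$$

Since $\mathbb E\|r\|_n^2=o(1/n)$, $V_m\ge c$, and $\eta$ is arbitrary, the proposition follows. ∎

### 5.2. Proof of Lemma 5.1

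Linear growth gives $\mathbb E_x\sup_{v\le u}|X_v-x|^p\le C_pu^{p/2}(1+|x|)^p$ for $u\le1$. By Itô's formula,

$$\mathbb E_xU_0=\frac1\Delta\int_0^\Delta\mathbb E_x\big[\sigma^2(X_u)+2b(x)(X_u-x)+2(b(X_u)-b(x))(X_u-x)\big]du .$$

Apply Itô's formula again to the first two terms, and the bound on $b'$ to the third. The integrand is $\sigma^2(x)+O(u(1+|x|)^C)$, which proves the first bound.

By the Burkholder–Davis–Gundy inequality and the bound on $\sigma'$, the $L^{2p}$ norm of $X_\Delta-x-\sigma(x)\sqrt\Delta Z_0$ is at most $C_p\Delta(1+|x|)^{C_p}$. The second bound follows by factoring a difference of squares. ∎

### 5.3. Proof of Lemma 5.2

We use two inequalities for symmetric $d\times d$ matrices.

*Bernstein's inequality for Markov chains* (Neeman et al. [17]). Let $(Y_k)$ be a stationary chain whose transition operator has norm at most $1-\gamma$ on centered $L^2$ functions. If $\mathbb EF(Y_0)=0$, $\|F\|_{\rm op}\le M$ and $\|\mathbb EF(Y_0)^2\|_{\rm op}\le v$, then, with a numerical $c$,

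$$\mathbb P\Big(\Big\|\frac1n\sum_{k<n}F(Y_k)\Big\|_{\rm op}\ge u\Big)\le2d^2\exp\Big(-\frac{c\gamma nu^2}{v+Mu}\Big). \tag{5}$$

In our case $\gamma\ge c\Delta$.

*Freedman's inequality* (Tropp [20]). Consider a matrix martingale started at zero, with increments of norm at most $M$. The probability that its norm reaches $u$ while its predictable variation has norm at most $v$ is at most $2d\exp(-u^2/(2v+2Mu/3))$.

**Step 1. Functions of the design.** Let $e=\Psi_N^{-1/2}\Phi_N$, and set

$$F_1=ee^\top,\qquad F_2=2\,\Gamma_N^{-1/2}ee^\top\Gamma_N^{-1/2}\sigma^4\,\mathbb 1_{|x|\le\log^2n}.$$

Since $\Gamma_N\ge cI$, both matrices are nonnegative with norm at most $M=CT/\log^2n$. Their means are $I+o(1)$, and their second moments have norm at most $CM$. By (5), for any fixed $u>0$, their empirical means are within $u$ of $I$ with overwhelming probability. This proves (2) of the lemma.

**Step 2. The weights.** With overwhelming probability, for all $k$,

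$$|Y_k|\le\log^2n,\qquad |Z_k|\le\log n,\qquad |U_k-\sigma^2(Y_k)Z_k^2|\le n^{-1/5}.$$

By Lemma 5.1, we then have $w_k=2\sigma^4(Y_k)G(Z_k)+o(1)$ uniformly in $k$. Here $G(z)$ is $z^4/3$, $(z^2-1)^2/2$ or $1$, so that $\mathbb EG(Z_k)=1$.

Let $\bar G=G\mathbb 1_{|z|\le\log n}$. The martingale

$$\frac1n\sum_kF_2(Y_k)\big(\bar G(Z_k)-\mathbb E\bar G(Z_k)\big)$$

has increments of norm at most $C\Delta\log^2n$. On the event of Step 1, its predictable variation has norm at most $C\Delta$. By Freedman's inequality, its norm is at most $u$ with overwhelming probability. The errors $o(1)$ contribute $o(\|t\|_n^2)=o(\|t\sigma^2\|_\pi^2)$. This proves (3) of the lemma.

**Step 3. The collections.** The first inclusion follows from the norm equivalence. For the second, choose a deterministic $t\in S_{N+1}$ with $\|t\|_\infty=1$ and $\|t\|_\pi^2<1/(4\kappa_n)$. By (5) with $d=1$,

$$\mathbb P\big(\|t\|_n^2\ge1/(2\kappa_n)\big)\le2e^{-cT/\kappa_n}.$$

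Thus $\widehat K_{N+1}>2\kappa_n$ with overwhelming probability, and $\widehat K_m$ is nondecreasing. ∎

### 5.4. Proof of Theorem 3.1

Constants may depend on $\alpha$ and $\eta$. Write $q_m=q(V_m,\lambda_m)$. If $\lambda\le V$ and $\tau\ge1$, then

$$q(\tau V,\tau\lambda)\le\tau(1+\log\tau)q(V,\lambda)\le\tau^2q(V,\lambda). \tag{6}$$

On $\Omega$, the min–max principle shows that $\widehat V_m$ and $\widehat\lambda_m$ are within a factor $(1+\eta)^2$ of $V_m$ and $\lambda_m$. Therefore

$$(1+\eta)^8q_m\le n\,\widehat{\rm pen}(m)\le(1+\eta)^{16}q_m\qquad(m\in\widehat{\mathcal M}_n). \tag{7}$$

**Step 1. Deviations of $\chi_m$.** As in Delyon [9], we use $e^{x-x^2/6}\le1+x+x^2/3$. This holds for all real $x$, because the logarithm of the ratio of the right side to the left has derivative $x^3/(9+9x+3x^2)$. It implies that, for square-integrable martingale differences $d_k$,

$$\mathbb E\exp\sum_k\Big(d_k-\tfrac16d_k^2-\tfrac13\mathbb E[d_k^2|\mathcal F_{k\Delta}]\Big)\le1 .$$

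Lemma 5.2 then gives, for $m\le N$ and all $\theta\in\mathbb R^m$,

$$\mathbb E\big[e^{\theta^\top M_m}\mathbb 1_\Omega\big]\le\exp\Big(\frac{1+\eta}2\theta^\top\Gamma_m\theta\Big).$$

As in Hsu et al. [14], integrate this against a centered Gaussian law for $\theta$, here with covariance $I/((1+\eta)^2\lambda_m)$. Using $-\log(1-y)\le y/(1-y)$, we obtain

$$\mathbb E\Big[\exp\Big(\frac{\chi_m}{2(1+\eta)^3\lambda_m}\Big)\mathbb 1_\Omega\Big]\le\det\Big(I-\frac{\Gamma_m}{(1+\eta)\lambda_m}\Big)^{-1/2}\le\exp\Big(\frac{V_m}{2\eta\lambda_m}\Big).$$

Thus $\mathbb P(\chi_m>(1+\eta)^3(V_m/\eta+2\lambda_mx),\,\Omega)\le e^{-x}$. Integrating over $x\ge V_m/\lambda_m+\alpha(1+\eta)\log_+\lambda_m$ gives

$$\mathbb E\big[(\chi_m-(1+\eta)^4q_m)_+\mathbb 1_\Omega\big]\le16\,\lambda_m^{1-\alpha(1+\eta)}e^{-V_m/\lambda_m}. \tag{8}$$

**Step 2. Uniformity in $m$.** Let $\zeta=\max_{m\le N}(\chi_m-(1+\eta)^6q_m)_+$. Group the indices according to the pair

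$$(i,j)=\big(\lfloor\log_{1+\eta}\lambda_m\rfloor,\ \lfloor\log_{1+\eta}V_m\rfloor\big).$$

If $\bar m$ is the largest index in the group of $m$, then $\chi_m\le\chi_{\bar m}$, and $q_{\bar m}\le(1+\eta)^2q_m$ by (6). It therefore suffices to sum (8) over one index per group. For fixed $i$, the factors $e^{-V_m/\lambda_m}$ have a bounded sum over $j\ge i$. Hence

$$\mathbb E[\zeta\mathbb 1_\Omega]\le C\sum_{i:\ c\le(1+\eta)^i\le\lambda_N}(1+\eta)^{i(1-\alpha-\alpha\eta)}\le C\lambda_N^{1-\alpha}. \tag{9}$$

**Step 3. The selected model.** Fix $m\in\mathcal M_n$ and work on $\Omega$. Put $g=f+r$ and $\beta=\|g-\Pi_mg\|_n^2$, so that $\mathbb E\beta\le CR_m$. For $j\ge m$,

$$\|\widehat f_j-g\|_n^2\le\beta+\chi_j/n,\qquad \|\widehat f_j-\widehat f_m\|_n\le\sqrt\beta+\sqrt{\chi_j/n}.$$

If $\widehat m\le m$, definition (4) gives

$$\|\widehat f_{\widehat m}-g\|_n^2\le(1+\eta)\,\widehat{\rm pen}(m)+C(\beta+\chi_m/n).$$

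If $\widehat m>m$, the index $\widehat m-1$ is rejected by some $j\ge\widehat m$. By nestedness, $\widehat{\rm pen}(j)<\|\widehat f_j-\widehat f_m\|_n^2$. With (7), this yields

$$(1+\eta)^8q_j\le Cn\beta+(1+\eta)\chi_j\le Cn\beta+(1+\eta)^7q_j+2\zeta .$$

It follows that $q_j$, and then $\chi_{\widehat m}\le\chi_j$, are at most $C(n\beta+\zeta)$. In this case $\|\widehat f_{\widehat m}-g\|_n^2\le C(\beta+\zeta/n)$.

Take expectations, using (7), (9) and $\mathbb E[\chi_m\mathbb 1_\Omega]\le CV_m$. Passing from $g$ to $f$ costs a factor $1+\eta$ and a term $C\Delta^2\le CR_m$. Outside $\Omega$, use $\|\widehat f_{\widehat m}-f\|_n\le\|U\|_n+\|f\|_n$. ∎

### 5.5. Proof of Theorem 3.2 and Corollary 3.3

The lower bounds of the theorem follow from Propositions 2–4 with $v_n=0$. For the lower bound of the corollary, use Example 1 with $v_n=(\log n)^\gamma$ and $\nu=\min(1,2-\gamma)$. This is allowed because a jump of exponent $1$ is also a jump of every smaller exponent.

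For the upper bounds, let $x_n$ be the smallest number $x\ge1$ such that

$$\int_{A\cap\{|v|>x\}}(1+v^2)\pi(v)\,dv\le1/T .$$

The next lemma explains the difference between the two classical bases.

**Lemma 5.3.** *For every basis, $x_n\le C\log n$ and $\lambda_N\le Cx_n^2$. Moreover,*

$$nR^*\ge cx_n^2\quad\text{for [HB]},\qquad nR^*\ge\frac{cx_n}{\log(2x_n)}\quad\text{for [LB]}.$$

Apply Theorem 3.1 at a minimizer of $R_m$. Since $\lambda_m\le nR_m$ and $\log_+\lambda_m\le2\log\log n+C$,

$$\mathbb E\|\widehat f_{\widehat m}-f\|_n^2\le\big(C+4\alpha(1+\eta)^{18}\log\log n\big)R^*+Cx_n^{2-2\alpha}/n .$$

By Lemma 5.3, the last term is at most $CR^*$ in three cases: for [HB] with $\alpha=0$, for [LB] with $\alpha=1/2+\eta$, and for any basis with $\alpha=1$. Let $n\to\infty$ and then, in the last two cases, $\eta\to0$. The choice $\alpha=0$ for an arbitrary basis gives the upper bound of the corollary. ∎

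### 5.6. Proof of Lemma 5.3

The bound on $x_n$ follows from the exponential moment. If $t\in S_N$ and $\|t\|_\pi=1$, splitting the integral at $x_n$ gives

$$\|t\sigma^2\|_\pi^2\le Cx_n^2+CK_N/T\le Cx_n^2 .$$

If $x_n>1$, the integral defining $x_n$ equals $1/T$. The region $|v|>\log^2n$ contributes $o(1/T)$ to it, so

$$\pi\big(A\cap\{|v|>x_n\}\big)\ge\frac c{T\log^4n}. \tag{10}$$

We also have $\pi(x)\ge ce^{-Cx^2}$. Indeed, a fixed interval around zero carries half of the mass, and the values of $\pi$ on it are comparable. Thus $\pi(0)\ge c$, and the formula for $\pi$ gives the claim.

The projection $f_m$ satisfies $\|f_m\|_\pi\le C$. Apply (2) with $\ell=\sqrt m$ for [HB] and with $\ell=1$ for [LB]. This gives, respectively,

$$f_m(x)^2\le C^m\Big(1+\frac{|x|}{\sqrt m}\Big)^{2m}e^{-x^2}\le (Ce^2)^me^{-x^2/2},\qquad f_m(x)^2\le C^m(1+x)^{2m}e^{-2x}.$$

Let $m_0=c_0x_n^2$ for [HB] and $m_0=c_0x_n/\log(2x_n)$ for [LB], with $c_0$ small. If $1\le m\le m_0$, then $x_n$ is large, and these bounds give $|f_m|\le1/(2D^2)\le\sigma^2/2$ on $A\cap\{|x|>x_n\}$. By (10),

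$$nB_m\ge\frac c{\Delta\log^4n}\ge m_0 .$$

If $m>m_0$, then $V_m\ge cm_0$. In both cases $nR_m\ge cm_0$. ∎

### 5.7. Proof of Proposition 2

Write $\widetilde O(u)$ for a quantity bounded in absolute value by $n^{o(1)}u$, with a deterministic factor $n^{o(1)}$. For $a_i\in\mathcal A_n$, let $\pi_i$ be the invariant density and $\mathbb P_i$ the law of the observations.

**Lemma 5.4.** *Let $a_0$ and $a_1=a_0+h$ belong to $\mathcal A_n$, with $h$ supported in $[0,\log^2n]$ and $\|h\|_{C^2}=\widetilde O(n^{-1/2})$. Then $\pi_1/\pi_0\to1$ uniformly. If also*

$$J_n:=n\int\frac{h^2}{4a_1^2}\,\pi_1\to\infty,$$

*then $J_n^{-1}\log(d\mathbb P_1/d\mathbb P_0)\to1$ in $\mathbb P_1$-probability.*

**Step 1. The two hypotheses.** Fix $\varepsilon\in(0,1)$ and set

$$a_0=a,\qquad a_1=a+\delta\psi,\qquad \delta^2=4(1-\varepsilon)\nu\,\frac{s^2\log s}n,\qquad f_{(i)}=a_i\mathbb 1_A.$$

By (J1) and (J3), Lemma 5.4 applies, with $J_n\sim(1-\varepsilon)\nu\log s$. By (J2), $m$ and $m+1$ belong to $\mathcal M_n$ under both hypotheses, and

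$$R^*(a_0)+v_n/n\le s^{2-\nu+o(1)}/n . \tag{11}$$

Formula (3) gives $V_{m+1}(a_0)\le V_m(a_0)+2s^2=(2+o(1))s^2$. Since $\pi_1/\pi_0$ and $a_1/a_0$ tend to $1$ uniformly, the same bound holds for $V_{m+1}(a_1)$. Also,

$$B_{m+1}(a_1)\le CB_m(a_0)+\delta^2\,o(1/\log s)=o(s^2/n).$$

Hence

$$R^*(a_1)+v_n/n\le(2+o(1))s^2/n . \tag{12}$$

**Step 2. Change of measure.** We may assume that the ratio of $\widehat f$ at $a_0$ is at most $2\nu\log s$, since otherwise there is nothing to prove. Let $E=\{\|\widehat f-f_{(0)}\|_n\ge\varepsilon\delta\}$. Markov's inequality and (11) give $\mathbb P_0(E)\le s^{-\nu+o(1)}$. By Lemma 5.4,

$$\mathbb P_1(E)\le s^{(1-\varepsilon/2)\nu}\,\mathbb P_0(E)+\mathbb P_1\Big(\frac{d\mathbb P_1}{d\mathbb P_0}>s^{(1-\varepsilon/2)\nu}\Big)\longrightarrow0 .$$

Under $\mathbb P_1$, the variable $\|\psi\|_n^2$ has mean $1+o(1)$ and variance at most $C\|\psi\|_\infty^4/T=o(1)$. Outside $E$, we have $\|\widehat f-f_{(1)}\|_n\ge\delta(\|\psi\|_n-\varepsilon)$. Therefore

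$$\mathbb E_1\|\widehat f-f_{(1)}\|_n^2\ge\big((1-\varepsilon)^2-o(1)\big)\delta^2 .$$

By (12), the ratio at $a_1$ is at least $(2\nu(1-\varepsilon)^3-o(1))\log s$. Let $\varepsilon\to0$. ∎

### 5.8. Proof of Lemma 5.4

The formula for $\pi_i$ gives $\|\log(\pi_1/\pi_0)\|_\infty\le C\|h\|_\infty\log^4n\to0$. It remains to study the transition densities $p_i$.

**Step 1. Expansion of one transition.** Put

$$\sigma_i=\sqrt{a_i},\qquad \Lambda_i(x)=\int_0^x\frac1{\sigma_i},\qquad \mu_i=-\frac x{\sigma_i}-\frac{\sigma_i'}2,\qquad G_i=\tfrac12(\mu_i^2+\sigma_i\mu_i')\circ\Lambda_i^{-1}.$$

The Lamperti transform and Girsanov's theorem give the formula of Dacunha-Castelle and Florens-Zmirou [8]:

$$p_i(x,y)=\frac{c_\Delta}{\sigma_i(y)}\exp\Big(-\frac{(\Lambda_i(y)-\Lambda_i(x))^2}{2\Delta}+\int_x^y\frac{\mu_i}{\sigma_i}\Big)\,\mathbb Ee^{-I_i}.$$

Here $c_\Delta$ does not depend on $i$ and, for a standard Brownian bridge $\mathsf B$,

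$$I_i=\Delta\int_0^1G_i\big((1-u)\Lambda_i(x)+u\Lambda_i(y)+\sqrt\Delta\,\mathsf B_u\big)du .$$

A direct computation gives

$$\mu_i^2+\sigma_i\mu_i'=\Big(\frac x{\sigma_i}+\sigma_i'\Big)^2-1-\frac{(\sigma_i')^2+a_i''}4 .$$

Hence $G_i\ge-C$, and $|G_i(v)|+|G_i'(v)|=\widetilde O(1+v^2)$. The support condition on $h$ shows that $\Lambda_1-\Lambda_0$ and $\Lambda_1^{-1}-\Lambda_0^{-1}$ are uniformly $\widetilde O(n^{-1/2})$. Consequently $G_1(v)-G_0(v)=\widetilde O(n^{-1/2}(1+v^2))$.

Let $\mathcal E=\{(x,y):|x|\le\log^2n,\ |y-x|\le\sqrt\Delta\log^2n\}$. On $\mathcal E$,

$$I_i\ge-C\Delta,\qquad \mathbb E|I_i|=\widetilde O(\Delta),\qquad \mathbb E|I_1-I_0|=\widetilde O(\Delta n^{-1/2}).$$

The ratio of the two bridge expectations is thus $1+\widetilde O(\Delta n^{-1/2})$. The integrals of $\mu_i/\sigma_i$ differ by $\widetilde O(\sqrt{\Delta/n})$. Since $1/n\le\sqrt{\Delta/n}$, the two remaining terms of $\log(p_1/p_0)$ are

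$$\log\frac{\sigma_0(y)}{\sigma_1(y)}=-\frac{h(x)}{2a_1(x)}+\widetilde O(\sqrt{\Delta/n})$$

and

$$\frac1{2\Delta}\int_x^y\Big(\frac1{\sigma_0}-\frac1{\sigma_1}\Big)\int_x^y\Big(\frac1{\sigma_0}+\frac1{\sigma_1}\Big)=\frac{(y-x)^2h(x)}{2\Delta a_1(x)^2}+\widetilde O(\sqrt{\Delta/n}).$$

Thus, when $(Y_k,Y_{k+1})\in\mathcal E$,

$$\ell_k:=\log\frac{p_1}{p_0}(Y_k,Y_{k+1})=\frac{h(Y_k)}{2a_1(Y_k)}\Big(\frac{U_k}{a_1(Y_k)}-1\Big)+\widetilde O(\sqrt{\Delta/n}). \tag{13}$$

**Step 2. Summation.** The remainders in (13) are too large to be added in absolute value, so we use the exact centering of likelihood ratios. Put $d_k=(1-e^{-\ell_k})\mathbb 1_{\mathcal E}(Y_k,Y_{k+1})$. Then

$$\mathbb E_1[d_k|Y_k=x]=\int\mathbb 1_{\mathcal E}(x,y)\big(p_1(x,y)-p_0(x,y)\big)dy .$$

This vanishes for $|x|>\log^2n$. Under either hypothesis, $Y_{k+1}-e^{-\Delta}Y_k$ is a stochastic integral with quadratic variation at most $\Delta\log n$. So the conditional mean is $O(e^{-c\log^3n})$ for all other $x$. For the same reason, all pairs $(Y_k,Y_{k+1})$ lie in $\mathcal E$ with overwhelming probability.

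Let $d_k^0=\frac h{2a_1}(Y_k)(Z_k^2-1)$. By (13) and Lemma 5.1,

$$\sum_k\mathbb E_1(d_k-d_k^0)^2=\widetilde O(\Delta)\to0 .$$

The sum $\sum_k(d_k^0)^2$ has mean $2J_n$. Splitting it into a martingale and an additive functional of $(Y_k)$ shows that its variance is $\widetilde O(1/n+1/T)$. It follows that

$$\sum_kd_k^2=2J_n(1+o_{\mathbb P_1}(1)),\qquad \sum_kd_k=O_{\mathbb P_1}(\sqrt{J_n}).$$

On $\mathcal E$, we have $d_k=\widetilde O(n^{-1/2})$, so $\ell_k=-\log(1-d_k)=d_k+\frac12d_k^2(1+o(1))$. Summing over $k$ proves the lemma. ∎

### 5.9. Proof of Proposition 3

All estimates are uniform in $z\in[z_-,z_+]$. Note that $\sqrt m\ll z\ll s\ll m$.

**Step 1. The shape of $a_z$.** For a bounded sequence $\phi$, the derivative of $\mathbb E\phi(\mathcal N_x)$ is $\mathbb E[\phi(\mathcal N_x+1)-\phi(\mathcal N_x)]$. Hence $g_z$ is nondecreasing, and its first three derivatives are bounded by $1$ and vanish at zero. Since $\phi_z$ is $1$-Lipschitz, $|g_z(x)-\phi_z(x)|\le\sqrt x$ for $x\ge0$.

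On $[0,m/4+1]$, the nonnegative function $g_z-t_z$ and its first three derivatives are bounded by $8s\,\mathbb P(\mathcal N_x\ge m-3)\le e^{-cm}$. This proves (J1). Together with $\mathbb P(\mathcal N_{z/2}>z)\le e^{-cz}$, it gives

$$a_z\le2\ \text{ on }[0,z/2],\qquad a_z(x)\ge x/9\ \text{ on }[2z,8s],\qquad a_z=(1+o(1))s\ \text{ on }[2s,\infty). \tag{14}$$

Since also $1-o(1)\le a_z\le s$,

$$Q(z/2)\ge z^2/8,\qquad Q(8s)\le5z^2+Cs,\qquad x^2/s\le Q(x)\le2x^2 . \tag{15}$$

Now $a_z=t_z$ on $[0,m/4]$, and $m^2/s\sim\log n\log\log n$. Therefore

$$B_m\le s^2\,\pi\big((m/4,\infty)\big)\le Cs^2e^{-m^2/(16s)}\le1/n .$$

By (2) with $\ell=1$ and Cauchy's estimates, every $t\in S_{m+1}$ satisfies

$$\|t\|+\|t\|_{C^3(\mathbb R^+)}\le e^{Cm\log m}\|t\|_\pi=n^{o(1)}\|t\|_\pi . \tag{16}$$

In particular, $\|\Psi_{m+1}^{-1}\|_{\rm op}\le n^{o(1)}$.

**Step 2. Polynomials normalized on the region of low volatility.** Put $w=e^{-2x}\pi$ on $\mathbb R^+$, so that $\|pe^{-x}\mathbb 1_{x\ge0}\|_\pi^2=\int_0^\infty p^2w$. Let $I=[0,z/2]$ and

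$$H_k(x)=\sup\Big\{p(x)^2:\ \deg p<k,\ \int_Ip^2w=1\Big\}.$$

Let $p_*$ be the orthonormal polynomial of degree $m$ for the weight $w\mathbb 1_I$. Its zeros lie in $I$, and $H_{m+1}=H_m+p_*^2$.

Multiplication by $x$ raises the degree by one and multiplies the norm on $I$ by at most $z/2$. Hence $H_m(x)\le\frac{z^2}{4x^2}H_{m+1}(x)$. For $x\ge z$, this gives

$$p_*^2(x)\ge\tfrac34H_{m+1}(x),\qquad H_m(x)\le\frac{z^2}{3x^2}\,p_*^2(x). \tag{17}$$

For $x\ge\sqrt m$, we also have

$$(2x/z)^{2m}\le H_{m+1}(x)\le C^m(x^2/m)^m . \tag{18}$$

The lower bound comes from the monomial of degree $m$. The upper bound is (2) with $\ell=\sqrt m$, since $w\ge e^{-Cm}$ on $[0,\sqrt m]\subset I$.

**Step 3. The choice of $z$.** Let

$$\mu(z)=\int_{4s}^\infty p_*^2w .$$

The coefficients of $p_*$ are continuous functions of the moments of $w\mathbb 1_I$. By dominated convergence, $\mu$ is continuous. By (15) and (18),

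$$\mu(z_+)\le C^mm^{-m}e^{-z_+^2/8}\int_0^\infty x^{2m}e^{-2x}dx\le C^mm^{-m/8}\to0 .$$

Integrating over $[4s,4s+1]$ only, and using (17) as well,

$$\mu(z_-)\ge(s/z_-)^{2m}e^{-5z_-^2-Cs}=\exp\big((\tfrac49-o(1))\,m\log m\big).$$

We can therefore fix $z$ such that $\mu(z)=(\log m)^2$.

**Step 4. The intermediate region is negligible.** On $[z/2,2z]$, (15) and (18) give

$$H_{m+1}w\le(C\log m)^me^{-m\log m/72}\le e^{-m}.$$

Let $x\in[2z,4s]$. Since the zeros of $p_*$ lie in $I$, we have $p_*^2(2x)\ge4^mp_*^2(x)$. By (14), $w(2x)\ge e^{-Cs}w(x)$. As $s=o(m)$, it follows that $(p_*^2w)(x)\le3^{-m}(p_*^2w)(2x)$. Integration gives

$$\int_{2z}^{4s}p_*^2w\le3^{-m}\Big(\int_{2z}^{4s}p_*^2w+\mu(z)\Big).$$

Combining the two regions and using (17),

$$\int_{z/2}^{4s}H_{m+1}w\le e^{-m/2}. \tag{19}$$

**Step 5. The variance at dimension $m$.** The function $\sum_{j\le m}e_j^2\pi$ has integral $m$. It is at most $H_mw$, because restricting the norm to $I$ can only increase the supremum defining $H_m$. Split (3) over $I$, $[z/2,4s]$ and $[4s,\infty)$. By (14), (19) and (17),

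$$V_m\le8m+2s^2e^{-m/2}+2s^2\,\frac{z^2}{48s^2}\,\mu(z)\le Cm(\log m)^3 .$$

Hence $nR_m\le s^{1+o(1)}$, and (J2) holds with $\nu=1$.

**Step 6. The new direction.** Let $t=p_*e^{-x}\mathbb 1_{x\ge0}/\sqrt{\mu(z)}\in S_{m+1}$. By the normalization of $p_*$ and (19),

$$\int_{4s}^\infty t^2\pi=1,\qquad \int_0^{4s}t^2\pi\le\frac2{(\log m)^2}.$$

By (16), the integral of $t^2\pi$ over $x\ge\log^2n-1$ is $O(1/n)$. Define

$$\psi(x)=c_n\,t(x)\,\omega(4s-x)\,\omega(x+1-\log^2n),$$

where $c_n\to1$ is chosen so that $\|\psi\|_\pi=1$. Then $\|\psi-c_nt\|_\pi^2\le C/(\log m)^2$. With (14) and (16), this proves (J3).

Finally, (3) gives

$$(2-o(1))s^2\le\frac{2\|ta_z\|_\pi^2}{\|t\|_\pi^2}\le V_{m+1}\le V_m+2s^2=(2+o(1))s^2. \qquad ∎$$

### 5.10. Proof of Proposition 4

The properties of $g_z$ in Step 1 of Section 5.9 also hold for $z=4$. They give (J1), the bound $a(x)\ge c(1+x)$ on $[0,8s]$, and $a\sim s$ on $[2s,\infty)$. In particular, $\pi\ge e^{-Cs}=n^{-o(1)}$ on $[2s,2s+1]$.

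We have $\|\varphi_0\|_\infty\le C/\log n$. Hence $\varphi_1-\psi_0(\cdot-2s)$ tends to zero uniformly, and Assumption 4 holds with a numerical constant.

Take $m=1$. The exponential moment gives

$$V_1\le C\int a^4\pi\le C,\qquad B_1\le s^2\,\pi(|x|>\log^2n)\le1/n .$$

Write $t\in S_2$ as $c_0\,a\mathbb 1_{[-\log^2n,\log^2n]}+c_1\psi_0(\cdot-2s)$. Restricting to $[-1,0]$ gives $|c_0|\le C\|t\|_\pi$. The lower bound on $\pi$ then gives $|c_1|\le n^{o(1)}\|t\|_\pi$. Thus $\|\Psi_2^{-1}\|_{\rm op}\le n^{o(1)}$, and (J2) holds with $\nu=2$.

Condition (J3) holds for $\psi=\psi_0(\cdot-2s)/\|\psi_0(\cdot-2s)\|_\pi$, which belongs to $S_2$. ∎
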